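# Jamming That Stabilizes Its Host: Hidden Capacity Bounds for Slotted ALOHA with Backoff

Claude

*Autonomous unpublished manuscript*

### Abstract

Two illegitimate users can communicate over a slotted ALOHA channel by jamming legitimate packets, provided the legitimate queues stay stable. With a constant attempt probability, jamming can only lengthen these queues, so the hidden rate must come out of the system's spare capacity. We show that this fails when the $n$ symmetric legitimate users back off after collisions.

Suppose the jammer can read the sender of a packet before deciding to jam it. Under polynomial backoff of any positive degree, she can keep the queues stable and communicate at a positive rate at every total load $\Lambda<1$. Without her, linear backoff is known to be unstable at each fixed load once $n$ is large. For degree at least one and high load ($\Lambda\ge0.71$ for linear backoff), a matching converse gives the hidden capacity exactly for every $n\ge 2$. Under binary exponential backoff, the hidden capacity is $\frac12h(2\Lambda)+O(1/n)$ for each fixed $\Lambda\in[1/3,1/2)$, where $h$ is the binary entropy. Finally, we give a two-level backoff rule under which a jammer who only senses the carrier stabilizes an unstable system while communicating at a positive rate.

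## I. INTRODUCTION

In a random access system, a jammed packet looks like a packet lost to a collision. Bhadra, Bodas, Shakkottai and Vishwanath [1] used this to define a hidden channel: Alice jams some transmissions, Bob listens to the outcomes, and the pair counts as undetected if the legitimate queues stay stable. For $n$ users with a constant attempt probability, [1] gives lower and upper bounds on the *hidden capacity*. Both tend to zero as the load approaches the stability limit of the unjammed system. The upper bound rests on a coupling which shows that jamming never shortens a queue.

Practical protocols lower the attempt probability after each failure. We ask how far the picture in [1] extends to them. Positive hidden rates persist, and in several cases we determine the optimal rate. However, the stability limit of the unjammed system is no longer a barrier. A jam now also silences its victim for a while, and Alice can use this to schedule the channel.

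Signaling through a collision resolution algorithm goes back to Dogu and Ephremides [2]. Information carried by the timing of queue departures was studied by Anantharam and Verdú [3], and countermeasures against it by Giles and Hajek [4]. Jammers that choose their victims by reading headers appear in the security literature [5]. Withholding acknowledgments to force a station to back off has been proposed as a way to police 802.11 networks [6]. Work on contention resolution under jamming, such as [7], redesigns the protocol to withstand the jammer. In our setting the protocol is fixed.

Our model of the legitimate users is that of Håstad, Leighton and Rogoff [8]. Without jamming, they proved that superlinear polynomial backoff is stable at every total load below one. They also proved that, for large $n$, linear and sublinear backoff are unstable at every fixed load, and binary exponential backoff is unstable at every fixed load above $1/2$. The best stability guarantee we know of for unjammed binary exponential backoff covers loads of order $n^{-3/4-\epsilon}$ [9]. With an infinite population and no queues, every backoff rule is unstable [10]. Combes, Mathieu and Bonald [11] show that saturated exponential backoff can shut some users out for long periods, an effect that our jammer produces deliberately. We know of no earlier bounds on the hidden capacity of these protocols.

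*A. Main Contributions*

- For a jammer who reads the sender of each packet, we give a lower bound on the hidden capacity that does not depend on $n$. It applies to every backoff rule whose attempt probabilities decrease to zero with bounded successive ratios (Theorem 1). Such a jammer stabilizes polynomial backoff at every load below $1$, and binary exponential backoff at every load below $1/2$.
- The bound is exact at high load for polynomial backoff of degree at least one (Theorem 2). For binary exponential backoff it is exact up to $O(1/n)$ at each load in $[1/3,1/2)$, and no jammer can stabilize a load above $1/2+O(1/n)$ (Theorem 3). These converses hold even if Alice and Bob see the whole history of the system.
- For the carrier-sensing jammer of [1], we give a rule that agrees with ALOHA until a packet has failed many times in a row. Over a range of loads this system is unstable without jamming, yet its hidden capacity is positive (Theorem 4).

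For the lower bound, Alice jams all users but one into deep backoff and signals through the number of retransmissions of the remaining user. The main difficulty is to ensure that the silenced users come back. For the upper bounds, we construct bounded potentials that compare the entropy of Alice's decisions with the time they consume.

Section II gives the model and Section III the lower bound. Sections IV and V contain the upper bounds, and Section VI treats the carrier-sensing jammer.

## II. SYSTEM MODEL

There are $n\ge2$ legitimate users with total load $\Lambda\in(0,1)$, and $\lambda=\Lambda/n$. A *backoff rule* is a sequence $1\ge p_0\ge p_1\ge\dots>0$. Polynomial backoff of degree $a>0$ has $p_k=(k+1)^{-a}$, binary exponential backoff has $p_k=2^{-k}$, and [1] has $p_k=p$. We write
$$T(k)=\sum_{j=0}^k\frac1{p_j}$$
for the mean time needed to make $k+1$ attempts with one packet.

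At the start of slot $t\ge0$, user $i$ has $Q_i(t)$ packets. Its *counter* $b_i(t)$ is the number of failed transmissions of its head packet, and is zero if the queue is empty. All queues start empty. In each slot, each user first receives a packet with probability $\lambda$. Each nonempty user then transmits with probability $p_{b_i}$. All these choices are independent.

A transmission is *lone* if it is the only one in its slot. Two or more transmissions form a *natural collision*. A lone transmission that Alice does not jam is a *success*: the packet leaves and the sender's counter returns to zero. Every other transmission raises its sender's counter by one. Bob observes only whether each slot is idle, a success, or a collision (natural or jammed).

Alice knows $n$, $\Lambda$ and the rule, and never transmits in an idle slot. In Sections III–V she is *header-reading*: before acting, she learns whether the slot has zero, one or several transmissions, and who sent a lone one. This is more than [1] allows. In Section VI she is *carrier-sensing*, as in [1], and learns only whether the slot is idle. In neither case does she see queue lengths or counters.

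Following [1], a strategy is *stable* if, almost surely, the empirical distribution of $(Q_1(t),\dots,Q_n(t))$ converges to a probability distribution. We use two facts about this notion.

**(F1)** Under a stable strategy, the first $t$ slots contain $(\Lambda+o(1))t$ successes almost surely. Indeed, a queue changes by at most one per slot. If $Q_i(t)\ge\epsilon t$ infinitely often, a positive fraction of the empirical mass would escape to infinity.

**(F2)** Suppose the queues are part of a countable Markov chain whose time-averaged laws are tight. Then the strategy is stable. Indeed, the pointwise limit of these laws has total mass equal to the probability of entering a positive recurrent class. Tightness makes this probability one, and the ergodic theorem applies.

Alice holds an i.i.d. sequence of messages, each uniform on a set of size $M\ge2$. A rate $R$ is *achievable* if for every $\eta>0$ there are $M$, a stable strategy and a decoder with the following property. For all large $t$, Bob estimates the first $\lfloor Rt/\ln M\rfloor$ messages from the first $t$ slots, with an expected fraction of errors at most $\eta$. The *hidden capacity* $C_n(\Lambda)$ is the supremum of the rates achievable by a header-reading jammer, and is zero if no strategy is stable. Rates are in nats per slot.

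## III. ACHIEVABLE RATES FOR THE HIDDEN CHANNEL

Throughout this section we assume
$$p_k\to0,\qquad r:=\limsup_{k\to\infty}\frac{p_k}{p_{k+1}}<\infty. \tag{1}$$
We put $\rho=\sup_kp_k/p_{k+1}$. Polynomial backoff has $r=1$, and binary exponential backoff has $r=2$.

*A. Coding Strategy*

Fix nonnegative integers $k_1,\dots,k_N$ with maximum $\bar k$, such that
$$rA<D<\frac N\Lambda,\qquad\text{where } A=\sum_j(k_j+1),\quad D=\sum_jT(k_j). \tag{2}$$
The codewords are the distinct orderings of $k_1,\dots,k_N$. Alice concatenates the codewords of her messages into a stream of symbols. The *current symbol* advances by one position at each success, whoever the sender is. Bob estimates a symbol by the number of collision slots that occur while it is current.

Time is divided into *windows* of $L$ slots and *frames* of $P$ slots, where $L$ divides $P$. The users *own* the frames in cyclic order. A transmission by a user other than the owner is *foreign*. The *age* of a user is the time since its last success, or since time zero if it has had none. Alice lets a lone transmission pass in either of two cases:

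1. The sender's age is at least $L$.
2. The sender owns the frame, and the number of times Alice has jammed this packet is at least the current symbol.

She jams every other lone transmission.

The system is then a countable Markov chain. Apart from queues and counters, its state has only finitely many possible values: it consists of the ages capped at $L$, the jam counts capped at $\bar k$, the time modulo $nP$, and the current codeword and position. The estimates in Lemmas 1–3 hold conditionally on any reachable state at the start of a window.

*B. Stability of the Legitimate Queues*

Put $W_i=1/p_{b_i}$, and give a transmission of user $i$ the *weight* $W_i$. A nonempty user transmits an expected weight of exactly one per slot.

An *epoch* is the set of slots following one success, up to and including the next. Given a window, call an epoch *clean* if it lies in the window, contains no foreign transmission, and follows a success of the owner in the same window. In a clean epoch with symbol $k$, the owner's age is below $L$. The owner therefore transmits exactly at counters $0,\dots,k$, with total weight $T(k)$, and Bob reads $k$ correctly.

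Let $Z$ be the number of foreign transmissions in the window. At most $2Z+2$ of the epochs meeting the window are not clean. Indeed, apart from the first and last, each such epoch contains a foreign transmission or follows a foreign success.

*Lemma 1:* There are numbers $\epsilon_L\to0$, independent of $P$, such that $\mathbb EZ\le\epsilon_LL$ and the expected number of all transmissions in a window is at most $(A/D+\epsilon_L)L$. Both bounds also hold if one user is forced to stay silent during the window.

**Proof:** A user other than the owner succeeds at most once in a window. It therefore makes at most $2m$ transmissions at counters below $m$. Taking $m=\lceil\sqrt L\rceil$ gives $\mathbb EZ\le n(2m+Lp_m)=o(L)$.

The quantity $k+1-(A/D)T(k)$ sums to zero over a codeword. Its sum over any consecutive symbols is thus bounded, and its sum over the clean epochs is $O(Z+1)$. In each other epoch, the owner is jammed at most $\bar k$ times and succeeds at most once. The owner takes part in at most $Z$ natural collisions.

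Hence the number of transmissions is at most $A/D$ times the total weight of the owner's transmissions, plus $O(Z+1)$. That weight has expectation at most $L$. Silencing a user affects none of these steps. ∎

The next lemma shows that silenced users return. It compares the backoff ratio with the activity a user would see while silent, as is done for saturated unjammed systems in [11]. By (2), we can fix $\gamma\in(1,2)$ with $r^\gamma A/D<1$.

*Lemma 2:* For all large $L$ there is $c_L$, independent of $P$, such that for every window start $t$, every multiple $\tau$ of $L$ and every $\Gamma>0$,
$$\sum_{s=t}^{t+\tau-1}\mathbb P(W_i(s)>\Gamma)\le c_L\Gamma^{1-\gamma}\big(\tau+W_i(t)^\gamma\big). \tag{3}$$

**Proof:** Put $a=A/D+\epsilon_L$, and take $L$ large enough that $r^\gamma a<1$. Suppose $b_i(t)=b\ge L$. Then user $i$ has age at least $L$, so Alice does not jam it before its next success.

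Until its first transmission, the system evolves as if user $i$ were silenced. By Lemma 1, the probability that this transmission occurs in the window and fails is at most $p_baL$. The probability that its first two transmissions occur in the window and both fail is at most $(p_bL)^2$. If it succeeds during the window, it ends the window with counter below $L$. In all cases, $W_i$ grows by a factor of at most $\rho^L$ within the window. Therefore, with $L$ fixed,
$$\mathbb EW_i(t+L)^\gamma\le p_b^{-\gamma}\Big[1-p_bL+p_baL\Big(\frac{p_b}{p_{b+1}}\Big)^\gamma+O(p_b^2)\Big]+p_L^{-\gamma}.$$

Since $r^\gamma a<1$, and since the increase is bounded when $b$ is bounded, there are $c',c''>0$, independent of $P$, such that in every state
$$\mathbb EW_i(t+L)^\gamma-W_i(t)^\gamma\le c'-c''W_i(t)^{\gamma-1}.$$
Summing over windows bounds the sum of $\mathbb EW_i^{\gamma-1}$ over window starts. The factor $\rho^L$ extends this to all slots, and Markov's inequality gives (3). ∎

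*Lemma 3:* Let $\delta=(N/D-\Lambda)/(2n)$. For all large $L$ there is a frame length $P$ with the following property. For every $\Gamma'$ there is a multiple $\tau$ of $nP$ such that
$$\mathbb E[Q_i(t+\tau)-Q_i(t)]\le-\delta\tau$$
whenever $t$ is a window start, $Q_i(t)\ge\tau$ and $W_i(t)\le\Gamma'$.

**Proof:** User $i$ is nonempty throughout $[t,t+\tau)$. Consider a frame in this interval that it owns. Its transmissions in the frame have expected total weight $P$. Within the frame, let $X$ count its successes, $Z'$ the foreign transmissions, and $B$ the slots with $W_i>\Gamma$.

Cut the transmissions of user $i$ in the frame into *runs*, ending a run at each of its successes and natural collisions. All transmissions in a run except possibly the last are jammed, so a run has at most $\bar k+1$ of them. We bound the weight of three kinds of run.

- *Runs that follow a success.* Such a run uses counters $0,\dots,m$, where $m$ is at most some symbol that is current during the run. Different runs of this kind see disjoint parts of the symbol stream. Each symbol they see became current through one of the at most $X+Z'$ successes in the frame. Their total weight is thus at most $(D/N)(X+Z')+2D$.
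- *Runs that follow a natural collision.* Such a run has weight at most $c_1=(\bar k+1)\rho^{\bar k+1}$ times that of the colliding transmission. Users transmit independently within a slot, so the naturally colliding transmissions of user $i$ have expected total weight at most $\mathbb EZ'$.
- *The first run.* Its transmissions of weight at most $\Gamma$ contribute at most $(\bar k+1)\Gamma$. The others contribute at most $\mathbb EB$ in expectation.

Lemma 1 now gives
$$P\le\frac DN\mathbb EX+\Big(\frac DN+c_1\Big)\epsilon_LP+2D+(\bar k+1)\Gamma+\mathbb EB.$$
The interval contains at least $\tau/(nP)-1$ frames owned by user $i$. By Lemma 2, its expected number of successes in the interval is at least
$$\frac ND\left[\Big(\frac\tau n-P\Big)\Big(1-\Big(\frac DN+c_1\Big)\epsilon_L-\frac{2D+(\bar k+1)\Gamma}P\Big)-c_L\Gamma^{1-\gamma}\big(\tau+\Gamma'^\gamma\big)\right].$$
Choose $L$, $\Gamma$, $P$ and $\tau$ large, in that order, with only $\tau$ depending on $\Gamma'$. Since $N/(nD)=\lambda+2\delta$, the last expression is then at least $(\lambda+\delta)\tau$. ∎

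*Lemma 4:* With $L$ and $P$ as in Lemma 3, the strategy is stable.

**Proof:** Fix $\Gamma'$ and the corresponding $\tau$. For $x_0\ge\tau$, let $\psi(0)=0$ and $\psi'(x)=\min(x/x_0,1)$. A queue changes by at most $\tau$ in $\tau$ slots. Taylor's formula and Lemma 3 give, at each window start $t$,
$$\mathbb E\psi(Q_i(t+\tau))-\mathbb E\psi(Q_i(t))\le-\delta\tau\,\mathbb P\big(Q_i(t)\ge x_0,\,W_i(t)\le\Gamma'\big)+\tau\,\mathbb P(W_i(t)>\Gamma')+\frac{2\tau^2}{x_0}.$$
Average over window starts. The left side telescopes, and its average has nonnegative lower limit. By (3), the average of $\mathbb P(Q_i(t)\ge x_0)$ over window starts has upper limit at most
$$\Big(1+\frac1\delta\Big)Lc_L\Gamma'^{1-\gamma}+\frac{2\tau}{\delta x_0}.$$
Letting $x_0\to\infty$ and then $\Gamma'\to\infty$ shows that the time-averaged laws of the queues are tight. Those of the counters are tight by (3). Now apply (F2). ∎

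*C. The Achievable Rate*

*Theorem 1:* Assume (1), and let Alice be header-reading. For every $n\ge2$, a stable strategy exists whenever $\Lambda<\min(p_0,1/r)$. Moreover,
$$C_n(\Lambda)\ge\Lambda H(K) \tag{4}$$
for every nonnegative integer random variable $K$ that satisfies
$$\Lambda\,\mathbb ET(K)\le1,\qquad r\Lambda\,\mathbb E(K+1)\le1. \tag{5}$$

**Proof:** Suppose first that $K$ is bounded and both inequalities in (5) are strict. Choose $d\ge0$ with
$$r\,\mathbb E(K+1)<\mathbb ET(K)+d<1/\Lambda.$$
With probability $d/T(m)$, replace $K$ by a large integer $m$. Since $p_k\to0$, we have $T(m)/m\to\infty$. The replacement therefore changes $\mathbb E(K+1)$ and $H(K)$ by $o(1)$, and raises $\mathbb ET(K)$ by $d+o(1)$. Approximating the new law by a type of large length $N$ gives a codebook satisfying (2). Its size $M$ makes $(\ln M)/N$ as close to $H(K)$ as we wish.

Lemma 4 gives a stable strategy for each large $L$. The case $K\equiv0$ proves the first assertion.

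By (F1), Alice completes $(\Lambda/N+o(1))t$ codewords by time $t$. Bob errs only in epochs that are not clean. The expected number of these by time $t$ is at most $(t/L+1)(2\epsilon_LL+2)$. With the codebook fixed, the fraction of wrong messages therefore tends to zero as $L\to\infty$. This proves (4) in the bounded, strict case.

For general $K\not\equiv0$, replace $K$ by zero when $K>m$, and also independently with probability $1/m$. The result is bounded and satisfies (5) strictly. By Fatou's lemma, its entropy has lower limit at least $H(K)$ as $m\to\infty$. For $K\equiv 0$, (4) is trivial. ∎

Remark: For polynomial backoff of any degree and any $\Lambda<1$, a Bernoulli variable $K$ with small mean satisfies (5). The hidden capacity is thus bounded away from zero uniformly in $n$. For degree at most one and large $n$, the same system without Alice is unstable [8].

## IV. UPPER BOUND ON HIDDEN CAPACITY: POLYNOMIAL BACKOFF

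Let $\mathcal F_t$ record all arrivals, transmissions and jams before slot $t$. Let $\ell_t$ and $\sigma_t$ indicate a lone transmission and a success in slot $t$. In a lone slot, let $q_t$ be the probability of a jam given $\mathcal F_t$ and the arrivals and transmissions of that slot. For a process $X_t$, write
$$\langle X_t\rangle=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb EX_s.$$

Given $\mathcal F_s$, the arrivals and transmissions of slot $s$ are independent of the messages. By the chain rule, the mutual information between the messages and $\mathcal F_t$ is at most $\sum_{s<t}\mathbb E[\ell_sh(q_s)]$. Bob's observations are a function of this history, so Fano's inequality gives
$$C_n(\Lambda)\le\sup_{\text{stable strategies}}\langle\ell_th(q_t)\rangle. \tag{6}$$
This remains valid if Alice and Bob both observe the whole history causally. We will combine it with the Gibbs inequality
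$$h(q)+qx\le f(x):=\ln(1+e^x). \tag{7}$$

In this section and the next, $p_0=1$ and $p_1\le1/2$. Given $\mathcal F_t$, the users transmit independently, and an empty user does so with probability $\lambda<1/2$. A user who starts a slot nonempty with counter zero must have succeeded in the previous slot. We call this user the *captor*. Every other user transmits with probability at most $1/2$. For independent Bernoulli variables with means $x_i\le1/2$,
$$\mathbb P(\text{sum}=1)\le\mathbb P(\text{sum is odd})=\tfrac12\Big(1-\prod_i(1-2x_i)\Big)\le\tfrac12. \tag{8}$$

For $g>0$, define
$$\Xi(g)=\sum_{k\ge0}e^{-gT(k)},\qquad\mathbb P(K_g=k)=\frac{e^{-gT(k)}}{\Xi(g)},\qquad\Lambda_0=\frac1{\mathbb ET(K_{4/5})}.$$
These are the usual maximum-entropy laws for symbols of unequal durations [12].

*Theorem 2:* Let $p_0=1$, $p_1\le1/2$, $p_k\to0$ and $p_{k+1}/p_k\to1$. For every $n\ge2$ and $\Lambda_0\le\Lambda<1$, the hidden capacity of a header-reading jammer is
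$$C_n(\Lambda)=\min_{g>0}\big[g+\Lambda\ln\Xi(g)\big]. \tag{9}$$

The hypotheses hold for polynomial backoff of degree at least one. Summing the series gives $\Lambda_0<0.71$ for linear backoff and $\Lambda_0<0.87$ for quadratic backoff.

**Proof:** As $g$ increases, $\mathbb ET(K_g)$ decreases continuously from $\infty$ to $1$. Hence $\Lambda\,\mathbb ET(K_g)=1$ for some $g\ge4/5$. This $g$ minimizes the convex function in (9), and the minimum equals $\Lambda H(K_g)$. Since $r=1$ and $k+1\le T(k)$, Theorem 1 gives the lower bound.

For the converse, keep this $g$ and put $v=-\ln(e^{2g}-1)$, so that $f(v)=v+2g$. Fix $m\ge2$. For $y\in[0,1/2]$, set $u_m(y)=v$ and define $u_{m-1}(y),\dots,u_0(y)$ by
$$g+u_k=(1-y)\big[p_kf(u_{k+1})+(1-p_k)u_k\big]+y\big[v+2g(1-p_k)\big]. \tag{10}$$
Put $\beta=u_0(0)$. The Appendix shows that
$$u_0(y)\le\beta,\qquad v\le\beta,\qquad\beta\to\ln\Xi(g)\ \text{ as }m\to\infty. \tag{11}$$

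Call slot $t$ *regular* if all of the following hold:

- Its epoch began with a captor.
- The conditional probability $y$ that another user transmits in the first slot of the epoch was at most $1/2$.
- No other user has transmitted in the epoch before slot $t$.
- The counter $k$ of the original captor is below $m$.

The other users' transmission probabilities do not change until one of them transmits, because an empty user transmits as soon as it receives a packet. So in every regular slot, another user transmits with probability $y$. Define $U_t=u_k(y)$ in a regular slot and $U_t=v$ otherwise. This process is bounded, and we claim that
$$\mathbb E\big[\ell_th(q_t)-\beta\sigma_t+U_{t+1}\,\big|\,\mathcal F_t\big]\le g+U_t. \tag{12}$$

After a success, $U_{t+1}\le\beta$ by (11). Consider a lone transmission, and let $U'$ be the value that $U_{t+1}$ takes if it is jammed. The expression inside (12) then has conditional mean at most $h(q_t)+q_tU'\le f(U')$.

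If slot $t$ is not regular, it has a lone transmission with probability at most $1/2$. This follows from (8) when there is no captor, and from $y>1/2$ when there is one. Also $U_{t+1}=v$ unless the slot is a success. The left side of (12) is therefore at most $v+\frac12(f(v)-v)=v+g$.

If slot $t$ is regular, the event that no other user transmits contributes at most the first term on the right of (10). If another user transmits, the contribution is at most $v$, plus $2g$ if that transmission is lone. The latter event has probability at most $y(1-p_k)$. So (12) follows from (10).

Averaging (12) and using (F1) gives $\langle\ell_th(q_t)\rangle\le g+\Lambda\beta$. Let $m\to\infty$ and apply (6). ∎

## V. UPPER BOUND ON HIDDEN CAPACITY: BINARY EXPONENTIAL BACKOFF

For binary exponential backoff, the second condition in (5) says that at most half the slots carry a transmission. The next theorem shows that, for large $n$, no strategy beats the rate that this restriction allows.

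*Theorem 3:* Let $p_k=2^{-k}$, and let Alice be header-reading. There is an absolute constant $c$ such that the following hold for every $n\ge2$.

(a) A stable strategy exists if $\Lambda<1/2$, and none exists if $\Lambda>1/2+c/n$.

(b) If $\Lambda<1/2$, then
$$C_n(\Lambda)\le\frac12h(2\Lambda)+\frac cn\ln\frac1{1-2\Lambda}.$$

(c) If $1/3\le\Lambda<1/2$, then $C_n(\Lambda)\ge\frac12h(2\Lambda)$.

The proof uses a truncated form of the potential $\sum_i2^{b_i}$ from [8]. The second half of (a) extends the instability theorem of [8] to jammed systems.

**Proof:** Theorem 1 gives the first half of (a). For (c), take $\mathbb P(K\ge k)=(1-2\Lambda)^k$. Then $\mathbb E(K+1)=1/(2\Lambda)$, $\mathbb ET(K)=1/(4\Lambda-1)\le1/\Lambda$, and $\Lambda H(K)=\frac12h(2\Lambda)$.

Now fix a stable strategy. At the start of a slot, let $J$ be the number of users with a positive counter, and let $\chi$ indicate that there is a captor. Let $\pi_0$ and $\pi_1$ be the conditional probabilities of an idle slot and a lone slot. Put
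$$u=1-\frac Jn,\qquad F=\Lambda u,\qquad\varphi=\varphi(u)=\frac{1-e^{-\Lambda u}}{2\Lambda}.$$
Both $\varphi$ and $\varphi'$ lie in $[0,1/2]$. All implied constants below are absolute.

*1) Large counters are rare.* Given $x_0$, choose $m$ so that a user receives at least $x_0$ packets in $m$ slots with probability at least $3/4$. If $2^k\ge4m$, a user with counter at least $k$ stays silent for $m$ slots with probability at least $3/4$. Hence
$$\mathbb P(b_i(t)\ge k)\le2\,\mathbb P(Q_i(t+m)\ge x_0).$$
Stability now gives $\langle\mathbf 1\{b_i\ge k\}\rangle\to0$ as $k\to\infty$.

*2) Balance of the counters.* Consider the bounded potential $\sum_i\min(2^{b_i},2^k)$. Let $a_i$ be the conditional probability that no user other than $i$ transmits. The $i$th term has drift at least $0$ if $b_i=0$, at least $1-2a_i$ if $1\le b_i<k$, and at least $-1$ if $b_i\ge k$. Also, $a_i$ equals $\pi_0$ plus the probability that user $i$ makes a lone transmission. The total drift is thus at least
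$$J(1-2\pi_0)-2-2\,\#\{i:b_i\ge k\}.$$
Averaging and letting $k\to\infty$ gives
$$\big\langle(1-u)(\tfrac12-\pi_0)\big\rangle\le\frac1n. \tag{13}$$

*3) Balance of $J$.* Let $\nu$ be the number of empty users who receive a packet, and hence transmit, in the slot. It is binomial with parameters $n-J-\chi$ and $\lambda$, so its mean is $F-\lambda\chi$. The slot changes $J$ by $\nu+\chi-\sigma$, which has bounded second moment. Taylor's formula for the bounded potential $n\int_0^u\varphi$ therefore gives
$$\big\langle\varphi\cdot(F+\chi-\sigma)\big\rangle\le O(1/n). \tag{14}$$

*4) A bound for each slot.* We claim that
$$(1+F)\pi_1-\varphi\cdot(F+\chi)\le\tfrac12+(1-u)(\tfrac12-\pi_0)+O(1/n). \tag{15}$$
Since $\varphi F=\frac u2(1-e^{-F})$, this is equivalent to
$$(1+F)\pi_1+(1-u)\pi_0+\tfrac u2e^{-F}-\varphi\chi\le1+O(1/n). \tag{16}$$
The law of $\nu$ is within $n\lambda^2+\lambda\le2/n$ of the Poisson law of mean $F$ in total variation, so we may treat $\nu$ as Poisson.

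If $\chi=1$, then $\pi_0=0$ and $\pi_1=e^{-F}$. Inequality (16) follows from $(1+F)e^{-F}\le1$ and $\varphi\ge\frac u2e^{-F}$.

If $\chi=0$, let $s_0$ and $s_1$ be the probabilities that none and exactly one of the $J$ backed-off users transmit. Then $\pi_0=e^{-F}s_0$ and $\pi_1=e^{-F}(s_1+Fs_0)$. It suffices to show that
$$(1+F)s_1+(1+F+F^2-u)s_0+\tfrac u2\le e^F.$$
We have $s_0+s_1\le1$, and $s_1\le1/2$ by (8). The coefficients are nonnegative, so the left side is largest at $(s_0,s_1)=(\frac12,\frac12)$ or $(1,0)$. Its values there are $1+F+F^2/2$ and $1+F+F^2-u/2$. Both are at most $e^F$, since $F^2\le u$. This proves (15).

Combining (13)–(15), we obtain
$$\big\langle(1+F)\ell-\varphi\sigma\big\rangle\le\tfrac12+O(1/n). \tag{17}$$
If $\Lambda\ge1/2$, then $\varphi\le F$, so $(1+F)\ell-\varphi\sigma\ge\sigma$. By (F1), $\Lambda\le1/2+O(1/n)$. This completes (a).

*5) The information rate.* Let $w=2\Lambda<1$ and $\kappa=-\ln(1-w)$. We first show that
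$$1-w+we^{\kappa\varphi}\le e^{\kappa F}. \tag{18}$$
Put $z=w\varphi=1-e^{-F}$, so that the right side is $(1-z)^{-\kappa}$. Both sides equal one at $z=0$. For $j\ge1$, the coefficient of $z^j/j!$ is $\kappa(\kappa/w)^{j-1}$ on the left and $\kappa(\kappa+1)\cdots(\kappa+j-1)$ on the right. The inequality $\kappa\le w/(1-w)$ gives $\kappa/w\le\kappa+1$, which proves (18).

Apply (7) with $1-q$ in place of $q$ and $x=\kappa\varphi+\ln\frac w{1-w}$. By (18), $f(x)\le\kappa(1+F)$. Hence
$$\mathbb E[\ell h(q)]\le\kappa\,\mathbb E\big[(1+F)\ell-\varphi\sigma\big]-\mathbb E[\sigma]\ln\frac w{1-w}.$$
Now (17) and (F1) give
$$\langle\ell h(q)\rangle\le\frac\kappa2-\frac w2\ln\frac w{1-w}+O(\kappa/n)=\frac12h(w)+O(\kappa/n).$$
Together with (6), this proves (b). ∎

## VI. HIDDEN CHANNELS WITH CARRIER SENSING ALONE

In [1], the offered load is $\alpha=\lambda/(p(1-p)^{n-1})$, and the stability limit is $\alpha=1$. We now change that protocol only for packets that have failed at least $m$ times. The jammer of [1] can then operate at offered loads above one.

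*Theorem 4:* Let $n\ge2$, $0<p<1$ and $np(1-p)^{n-1}<\Lambda\le p/4$. Consider the rule
$$p_k=p\quad(k<m),\qquad p_k=m^{-2}\quad(k\ge m).$$
For all large $m$, the unjammed system is not stable, but a carrier-sensing jammer achieves a positive rate with stable queues.

The range of loads is nonempty, for example, when $n=2$ and $p>7/8$, or when $p=1/2$ and $n\ge6$. For fixed $p$, it includes offered loads that are exponentially large in $n$.

**Proof:** All limits are taken as $m\to\infty$, with $n$, $p$ and $\Lambda$ fixed.

*1) Instability without jamming.* Suppose first that users never run out of packets. The counters, capped at $m$, form a finite chain in which $(m,\dots,m)$ is reachable from every state. Its stationary law is therefore unique.

Each transmission succeeds with conditional probability at least $s=(1-p)^{n-1}$. A packet thus spends on average at most $(1-s)^mm^2/s=o(1)$ slots with counter at least $m$. It follows that each user's almost sure throughput tends to $p(1-p)^{n-1}<\lambda$.

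Fix a large $m$, and start the real system with zero counters and sufficiently long queues. By the strong law, with positive probability no queue ever empties and all grow linearly. Such a starting state is reached from the empty state with positive probability, so the unjammed system is not stable.

*2) Stability with jamming.* Divide time into periods of $P=\lfloor m^2/n\rfloor$ slots. Alice jams all activity in the first $\lceil m^{3/2}\rceil=o(P)$ slots of each period. Every hundredth remaining slot is *marked*. To send a 1 she also jams all activity in the marked slots. To send a 0 she does nothing further.

The following estimates are uniform in the bit and in the state at the start of the period. With probability $1-o(1)$, every counter is at least $m$ after the initial burst. The users' next transmissions then occur at independent geometric times with mean $m^2$.

Consider the slot $xP$ steps after the burst. The probability that user $i$ has by then made its first transmission, did so in an unmarked slot, and is the only user to have transmitted is
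$$0.99\,(1-e^{-x/n})\,e^{-x(n-1)/n}+o(1)\ge0.99\,\frac{xe^{-x}}n+o(1).$$
On this event, that first transmission was a success. Until another user transmits, user $i$ can fail only in marked slots. While its counter is below $m$, it transmits in the unmarked slot after each failure with probability $p$. Its counter therefore returns to $m$ during this time with probability at most $P(1-p)^{m-1}=o(1)$.

Hence, if $Q_i\ge P$ at the start of the period, its expected number of successes in the period is at least
$$\Big(0.99^2\int_0^1xe^{-x}\,dx-o(1)\Big)\frac{pP}n>0.255\,\frac{pP}n>\lambda P.$$
Fix $m$ large enough for this to hold. The drift of $\sum_iQ_i^2$ over a period is then at most $c'-c''\sum_iQ_i$ for some $c',c''>0$, whichever bit is sent. For any block code with i.i.d. messages, the system with counters capped at $m$ is a countable Markov chain with tight time-averaged laws. By (F2), the strategy is stable.

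*3) A positive rate.* Bob reads a 0 exactly when some marked slot is a success. A 1 is never misread. Whatever the past, a 0 is read correctly with probability at least $\lambda m^{-2}(1-p)^{n-1}$. Repeating each bit over a fixed number of periods makes its conditional error probability at most $1/10$. Binary codes of relative distance $1/3$ and fixed positive rate exist by the Gilbert–Varshamov bound. By Azuma's inequality, their block error probability on this channel tends to zero with the block length. ∎

## VII. CONCLUSION

Once the legitimate users back off, the hidden channel is no longer confined to the spare capacity of its host. A header-reading jammer can keep polynomial backoff stable at every load below $1$, and binary exponential backoff at every load below $1/2$, for any number of users. Her capacity is given by (9) for polynomial backoff of degree at least one at loads $\Lambda\ge\Lambda_0$. For binary exponential backoff at loads in $[1/3,1/2)$, it tends to $\frac12h(2\Lambda)$ as $n$ grows.

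We have not determined the capacity at lighter loads, or whether carrier sensing alone can stabilize these standard rules. As in [1], stability is our only test of detection. The strategies here cause long delays, and we do not claim that the mean delay is finite.

## APPENDIX

We prove (11). Put $z=e^v=1/(e^{2g}-1)$ and $a_k(y)=e^{u_k(y)}$. Since $g\ge4/5$, we have $z<0.253$, $v<-5/4$ and $v\le-g$.

At $y=0$, equation (10) reads $a_k(0)=e^{-g/p_k}(1+a_{k+1}(0))$. Therefore
$$e^\beta=\sum_{k<m}e^{-gT(k)}+ze^{-gT(m-1)}.$$
This shows that $\beta\ge-g\ge v$ and that $\beta\to\ln\Xi(g)$. Since $e^{-2g}(1+z)=z$, downward induction also gives $a_k(0)\le z$ for $1\le k\le m$.

We next show by downward induction that
$$a_k(y)\le a_k(0)+\tfrac54y\qquad(1\le k\le m). \tag{19}$$
The case $k=m$ is immediate. For $1\le k<m$, write $p=p_k\le1/2$ and put
$$w=y+(1-y)p,\qquad\theta=\frac yw,\qquad x=\frac w{1+2yp}.$$
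Solving (10) for $u_k$ gives
$$u_k=-\frac gx+(1-\theta)f(u_{k+1})+\theta f(v).$$
We have $\theta\le y/x$, and
$$x-p=\frac{y(1-2p)(1+p)}{1+2yp}\in[0,y],\qquad1-2x=\frac{(1-2y)(1-2p)}{1+2yp}\ge0.$$
The weighted arithmetic–geometric mean inequality and the induction hypothesis give
$$a_k(y)\le e^{-g/x}\Big(1+a_{k+1}(0)+\tfrac54y+\frac{zy}x\Big).$$
The function $x\mapsto e^{-g/x}$ has derivative at most $4/(e^2g)$. For $x\le1/2$, we also have $e^{-g/x}\le e^{-2g}$ and $e^{-g/x}/x\le2e^{-2g}$. Subtracting $a_k(0)=e^{-g/p}(1+a_{k+1}(0))$, we find
$$a_k(y)-a_k(0)\le\Big[\frac{4(1+z)}{e^2g}+e^{-2g}\big(\tfrac54+2z\big)\Big]y\le(0.85+0.36)\,y.$$
This proves (19).

Finally, $p_0=1$, so (10) and (19) give
$$u_0(y)=-g+(1-y)\ln(1+a_1(y))+yv\le\beta+\big(\tfrac54+v\big)y\le\beta.$$
∎
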